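# Sharp sample size thresholds for triangular decompositions of the empirical tail pairwise dependence matrix in a common shock model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A max-linear model for multivariate extremes can be fitted by factorizing an estimate of the tail pairwise dependence matrix (TPDM). The algorithm of Kiriliouk and Zhou builds a non-negative triangular factor along an ordering of the $d$ variables, enlarging the diagonal when necessary. We determine the best that any such triangular method can do when the variables are a common heavy-tailed shock times iid lighter-tailed factors, as in the logistic model. The tail index is known, the TPDM is estimated from $k$ exceedances, and $d\to\infty$ with $k/(d\log d)\to\infty$. Every ordering is exact for the true TPDM. For the empirical TPDM, the existence of an exact ordering has a sharp threshold at $k=2d^2\log d$. Below it, the best triangular fit overestimates the average marginal tail probability by a factor asymptotic to $\rho+(1-\rho)(2d^2\log d/k)^{1/2}$, where $\rho$ is the common off-diagonal entry of the TPDM. A single sort gives an asymptotically optimal ordering, whereas an ordering fixed in advance has threshold $4d^2\log d$. By contrast, the symmetric square root gives an exact model with $d$ factors once $k/(d^{3/2}\log d)\to\infty$.

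**Keywords:** Cholesky factor, Completely positive matrix, Failure probability, Max-linear model, Phase transition.

## 1 Introduction

The probability of a compound extreme event depends on the tail dependence of many variables, and it has to be estimated from few extreme observations. One approach is to estimate only the tail pairwise dependence matrix and to work with a max-linear model that reproduces it. Cooley and Thibaud (2019) showed that this amounts to writing the TPDM as $AA^T$ with $A$ non-negative.

Kiriliouk and Zhou (2022) proposed a fast algorithm that uses only $d$ factors in dimension $d$. It eliminates the variables along a *path*, that is, an ordering, and returns a triangular matrix $A$. The off-diagonal entries of the TPDM are matched, but the diagonal may be overestimated. They therefore search the $d!$ paths for an exact one, and observe that this search gets harder as $d$ grows. Their asymptotic theory is for fixed $d$, so it does not say whether a better search, or a better rule for enlarging the diagonal, would remove the difficulty.

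In this paper, we show that neither would. We consider an exchangeable common shock model with known tail index, which includes the logistic distribution used in their simulations. The number $k$ of exceedances grows faster than $d\log d$. This setting is favorable: the empirical TPDM is uniformly consistent, and every path is exact for the true TPDM. Nevertheless, if $k/(d^2\log d)\to c$, the following holds for the empirical TPDM with probability tending to one.

| Range of $c$ | Exact paths |
|---|---|
| $c<2$ | none |
| $2<c<4$ | a fraction $\exp(-d^{\,2-c/2+o(1)})$, including one found by sorting |
| $c>4$ | all |

These constants depend neither on the strength of dependence nor on the particular member of the model class. Below the first threshold, we find the smallest possible overestimation of the diagonal, including its leading constant. We also show that the obstruction comes from the triangular shape, since a non-triangular factor of the same size is exact with far fewer exceedances.

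The mechanism is as follows. After $t$ eliminations, the off-diagonal entries that remain to be matched have shrunk to order $1/t$, while their sampling errors are still of order $k^{-1/2}$. A negative entry cannot be matched by non-negative factors. A good path can dispose of $o(d)$ pairs with unusually negative errors by eliminating them early, but it cannot dispose of $d^{1+\varepsilon}$ such pairs.

For a given ordering, non-negative triangular factorizations were characterized by Markham (1972). The closest statistical result that we know of is Theorem 5 of Soloff et al. (2020). For $k$ standard Gaussian vectors, it shows that maximum likelihood under non-negative partial correlations inflates the top eigenvalue by at least order $d/\sqrt k$. That bound concerns one estimator, involves no choice of ordering, and has the true matrix on the boundary of the constraint set. Our true matrix lies in the interior, and our bound is sharp over all orderings and all diagonal corrections. The constant $4$ reflects the classical size $2\sqrt{\log d/k}$ of the largest sample correlation (Jiang, 2004). To our knowledge, no sample size threshold for the best ordering was known.

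Section 2 introduces the model and the estimator. Section 3 states the results and their consequences for failure probabilities, and Section 4 concludes. All proofs are in the appendix.

## 2 The empirical tail pairwise dependence matrix

### 2.1 A common shock model

Fix $\alpha>0$ and let
$$
\boldsymbol X=T\,(V_1,\dots,V_d)^T, \tag{1}
$$
where $T,V_1,V_2,\dots$ are independent and strictly positive, with distributions that do not depend on $d$. We assume that

- $T$ has a continuous distribution function, and $x^\alpha\,\mathbb P[T>x]\to1$ as $x\to\infty$;
- the $V_j$ are identically distributed and non-constant, with $\mathbb E V_1^\alpha=1$ and $\mathbb E V_1^{\alpha p/2}<\infty$ for some $p>2$.

By the lemma of Breiman (1965), $\boldsymbol X$ is multivariate regularly varying with index $\alpha$ and standardized margins. Its TPDM, as defined by Kiriliouk and Zhou (2022), has entries $\mathbb E(V_iV_j)^{\alpha/2}$. Hence
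$$
\Sigma=\psi I+\rho\,\mathbf 1\mathbf 1^T,\qquad \rho=\big(\mathbb E V_1^{\alpha/2}\big)^2\in(0,1),\qquad \psi=1-\rho .
$$

**Example 2.1.** The logistic distribution $\exp\{-(\sum_j x_j^{-\alpha\theta})^{1/\theta}\}$ with $\theta>1$ is of the form (1). Up to scale, $V_j$ is Fréchet$(\alpha\theta)$ and $T^{\alpha\theta}$ is positive stable with index $1/\theta$ (Tawn, 1990). Taking $V_j^\alpha$ to be Weibull, gamma or log-normal gives the negative logistic, symmetric Dirichlet and exchangeable Hüsler–Reiss angular measures.

### 2.2 Estimation of the TPDM

Let $\boldsymbol X_1,\dots,\boldsymbol X_n$ be iid copies of $\boldsymbol X$. Set $R_l=\|\boldsymbol X_l\|_\alpha$ and $\boldsymbol W_l=\boldsymbol X_l/R_l$, and let $r_0$ be the $(k+1)$-th largest radius. The empirical TPDM $\widehat\Sigma$ has entries
$$
\widehat\sigma_{ij}=\frac dk\sum_{l:\,R_l>r_0}(W_{li}W_{lj})^{\alpha/2}.
$$
This is the estimator of Kiriliouk and Zhou (2022, Section 4) when $\alpha$ and the total mass $d$ of the angular measure are known. Its trace is $d$. Estimating the mass only multiplies $\widehat\Sigma$ by a positive scalar, which does not change which paths are exact.

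Throughout, we assume that
$$
d\to\infty,\qquad k/(d\log d)\to\infty,\qquad n>k. \tag{2}
$$
No further condition on $n$ and no second-order condition is needed. We write *whp* for "with probability tending to one". Lemma A.2 shows that $\max_{i,j}|\widehat\sigma_{ij}-\sigma_{ij}|\to0$ in probability.

### 2.3 Triangular decompositions

A *triangular fit* along the path $(i_1,\dots,i_d)$ is a non-negative $d\times d$ matrix $A$ such that $a_{i_s,t}=0$ for $t>s$ and
$$
AA^T=\widehat\Sigma+\operatorname{Diag}(\Delta_1,\dots,\Delta_d),\qquad \Delta_j\ge0 .
$$
The path is *exact* if it has a fit with all $\Delta_j=0$. Every output of the Kiriliouk–Zhou algorithm is a triangular fit, however the path is chosen.

For a positive definite matrix $M$ and an index set $S$, write
$$
M/S=M_{S^cS^c}-M_{S^cS}M_{SS}^{-1}M_{SS^c},\qquad M/\varnothing=M,
$$
for the Schur complement. Put $S_t=\{i_1,\dots,i_t\}$. We use the following form of Markham's criterion.

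> **(C)** $M$ has a non-negative triangular factor along the path if and only if $M/S_t\ge0$ entrywise for all $0\le t<d$.

Indeed, such a factor must be the Cholesky factor. The matrix $M/S_t$ is the Gram matrix of the rows of its trailing block, and its $(t+1)$-th column is a positive multiple of a column of $M/S_t$, padded with zeros.

For the true TPDM, $\Sigma/S_t=\psi I+(1/\rho+t/\psi)^{-1}\mathbf 1\mathbf 1^T$. Thus $\Sigma$ satisfies (C) along every path.

## 3 Decomposing the empirical TPDM

### 3.1 The smallest overestimation of the diagonal

The relevant parameter is
$$
\beta=\left(\frac{2d^2\log d}{k}\right)^{1/2}.
$$
Let $\Pi=I-d^{-1}\mathbf 1\mathbf 1^T$. The *sorted path* lists the indices $i$ in increasing order of $\min_{j\ne i}(\Pi\widehat\Sigma\Pi)_{ij}$, with ties broken arbitrarily. It can be computed from $\widehat\Sigma$ in $O(d^2)$ operations.

**Theorem 3.1.** *Assume (1) and (2), and fix $\eta\in(0,1)$. The following statements hold whp.*

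1. *Every triangular fit, along every path, satisfies*
$$
\frac1d\sum_{j=1}^d\Delta_j\ \ge\ \psi\{(1-\eta)\beta-1\}.
$$
2. *For every $\delta\ge\psi\{(1+\eta)\beta-1\}_+$, the Cholesky factor of $\widehat\Sigma+\delta I$ along the sorted path is non-negative.*

*Consequently, the infima over all triangular fits of $d^{-1}\operatorname{tr}(AA^T)$ and of $\max_j(AA^T)_{jj}$ both equal*
$$
\{1+o_P(1)\}\,\{\rho+\psi\max(\beta,1)\}. \tag{3}
$$

To first order, one sort followed by one Cholesky factorization is therefore as good as optimizing over all $d!$ paths and all diagonal corrections.

**Remark 3.2.** The overestimation cannot be confined to a few margins. For fixed $x>0$, inequality (8) below shows that in every triangular fit at most $\{x+o_P(1)\}d$ indices have $\psi+\Delta_j\le x\psi\beta$.

### 3.2 The number of exact paths

Let $f_d$ be the fraction of the $d!$ paths that are exact.

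**Theorem 3.3.** *Assume (1) and (2), and let $k/(d^2\log d)\to c\in[0,\infty]$.*

1. *If $c<2$, then whp no path is exact.*
2. *If $c>2$, then whp the sorted path is exact.*
3. *If $2<c<4$, then $f_d=\exp\{-d^{\,2-c/2+o_P(1)}\}$.*
4. *If $c>4$, then whp every path is exact.*

*A path chosen independently of the data is exact with probability tending to $0$ if $c<4$, and to $1$ if $c>4$.*

In particular, for $c<2$ a search that restarts until it finds an exact path whp never stops.

### 3.3 A non-triangular decomposition

A non-negative symmetric square root is a classical way to certify complete positivity. In our model it is available well below the triangular threshold.

**Proposition 3.4.** *Assume (1) and (2). If $k/(d^{3/2}\log d)\to\infty$, then whp all entries of $\widehat\Sigma^{1/2}$ are positive.*

For example, take $k\sim d^{3/2}\log^2d$. Then $A=\widehat\Sigma^{1/2}$ is whp an exact decomposition with $d$ factors. Every triangular fit multiplies the trace by at least order $d^{1/4}/\sqrt{\log d}$.

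### 3.4 Consequences for failure probabilities

Let $\nu_A$ be the exponent measure of the max-linear model with coefficients $a_{jt}^{2/\alpha}$. Then $\nu_A\{y_j>x\}=x^{-\alpha}(AA^T)_{jj}$, whereas the true value is $x^{-\alpha}$. Hence (3) is the smallest factor by which a triangular fit overestimates the average marginal tail probability. The error also affects joint failure regions.

**Corollary 3.5.** *Assume (1) and (2). Uniformly over all triangular fits and all $x>0$,*
$$
\nu_A\{\max\nolimits_j y_j>x\}\ \ge\ \{1-o_P(1)\}\,\psi\max(\beta,1)\,d\,x^{-\alpha}.
$$
*If $\alpha=1$, the infimum over triangular fits of the ratio of $\nu_A\{d^{-1}\sum_jy_j>x\}$ to its true value is given by (3).*

No exponent measure with standardized margins gives the first region a mass above $dx^{-\alpha}$. When $\liminf\psi\beta>1$, every triangular fit therefore whp exceeds the union bound.

## 4 Discussion

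Sampling error alone can prevent an exact triangular decomposition, even when the true TPDM is as well suited to the method as possible. In model (1), optimizing over all paths only halves the number of exceedances needed. Giving up the triangular shape saves a factor of at least $d^{1/2-o(1)}$. This suggests trying the symmetric square root before searching over paths.

The results are asymptotic, and the constants should not be used as a rule for small $d$. For the logistic model with $d=20$, Kiriliouk and Zhou (2022) find exact paths with $n=2000$, which is already below $2d^2\log d$.

We have not treated estimated margins, non-exchangeable models or the range $k=O(d\log d)$. We also do not determine where the adaptive searches of Kiriliouk and Zhou start to succeed within $2<c<4$, or whether the exponent $3/2$ in Proposition 3.4 is optimal.

## Appendix: Proofs

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Constants $C$ may depend on the model. Put
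$$
u=\psi\sqrt{2\log d/k},\qquad\text{so that}\qquad du=\psi\beta,\quad \sqrt d\,u\to0 .
$$
Given $r_0$, the $k$ exceedances are iid with the law of $\boldsymbol X$ given $\|\boldsymbol X\|_\alpha>r_0$. We condition on $r_0$ and index the exceedances by $l=1,\dots,k$. All estimates are uniform in $r_0$.

We use the following published results for independent centered $\zeta_1,\dots,\zeta_k$ with sum $Z$.

- **Bernstein's inequality.** For real $\zeta_l\le L$ with $\operatorname{Var}Z\le\sigma^2$, we have $\mathbb P[Z\ge t]\le\exp\{-t^2/(2\sigma^2+2Lt/3)\}$. For symmetric $d\times d$ matrices with $\|\zeta_l\|\le L$ and $\|\mathbb EZ^2\|\le\sigma^2$, the same bound times $2d$ holds for $\mathbb P[\|Z\|\ge t]$ (Tropp, 2012).
- **A consequence of the inequality of Bousquet (2002).** For iid vectors with $|\zeta_l|\le L$ and $\sup_{|a|=1}\mathbb E(a^T\zeta_l)^2\le w^2$, we have $|Z|\le2\mathbb E|Z|+w\sqrt{2kt}+4Lt/3$ with probability at least $1-e^{-t}$.
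- **Gaussian approximation** (Chernozhukov et al., 2017, Proposition 2.1). Let $\zeta_l\in\mathbb R^r$, $r\ge3$, have coordinates bounded by $L\ge1$. Suppose that the coordinate variances of $Z/\sqrt k$ lie in a fixed compact subset of $(0,\infty)$. Then the probability that $Z/\sqrt k$ lies in any given rectangle differs by at most $C\{L^2\log^7(rk)/k\}^{1/6}$ from that for the centered Gaussian vector with the same covariance.

### A.1 The structure of the empirical TPDM

For one exceedance, let
$$
U=\sqrt d\,\boldsymbol W^{\alpha/2},\qquad \bar U=d^{-1}\sum_jU_j,\qquad z=\Pi U=U-\bar U\mathbf 1 .
$$
Then $\widehat\Sigma=k^{-1}\sum_lU_lU_l^T$. The vector $U$ is exchangeable and non-negative, with $|U|^2=d$. Hence
$$
0\le\bar U\le1,\qquad |z|^2\le d,\qquad -1\le z_i\le\sqrt d .
$$
Let $Y_1,\dots,Y_d$ be iid with the unconditional law of $V_1^{\alpha/2}$, and set
$$
\xi_j=\min(Y_j,\log d)-\mathbb E\min(Y_j,\log d).
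$$
The $\xi_j$ are iid and centered, with $|\xi_j|\le\log d$ and $\mathbb E\xi_j^2\to\psi$.

**Lemma A.1.** *We have $\bar U\to\sqrt\rho$ in probability. Moreover, $U$ and $Y$ can be coupled so that, uniformly in $i\neq j$,*
$$
\mathbb E|z_i|^p+\mathbb E|z_iz_j|^p\le C,\qquad \mathbb E(z_i-\xi_i)^2+\mathbb E(z_iz_j-\xi_i\xi_j)^2\to0 .
$$

*Proof.* Let $s=d^{-1}\sum_jY_j^2$, $\phi(x)=\mathbb P[T^\alpha>x]$ and $x_*=r_0^\alpha/d$. The law of $U$ is that of $Y/\sqrt s$ under the change of measure with density $g(s)/\mathbb Eg(s)$, where $g(s)=\phi(x_*/s)/\phi(x_*)$.

The function $(1+x)\phi(x)$ is continuous and positive, and tends to one at both $0$ and $\infty$. Therefore, uniformly in $x_*$, we have $g(s)\le C\max(1,s)$, and $g(s)\to1$ as $s\to1$. Since $s\to1$ in $L^1$, it follows that $\mathbb E|g(s)-1|\to0$. Thus the density is at most $C\max(1,s)$, and the two laws of $Y$ are at total variation distance $o(1)$.

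On $\{s\ge1/2\}$, both $\max(1,s)s^{-p/2}$ and $\max(1,s)s^{-p}$ are bounded. The event $\{s<1/2\}$ has exponentially small probability in $d$, by Chernoff's bound for non-negative variables, and there we use $U_i\le\sqrt d$. Hence
$$
\mathbb EU_i^p+\mathbb E(U_iU_j)^p\le C\{\mathbb EY_1^p+(\mathbb EY_1^p)^2\}+o(1).
$$
This gives the moment bound, because $|z_i|\le U_i+1$.

Under a maximal coupling, $U=Y/\sqrt s$ whp. The law of large numbers gives $\bar U\to\mathbb EY_1=\sqrt\rho$ and $z_i-\xi_i\to0$ in probability. The bounded $p$-th moments yield the stated convergence in $L^2$. ∎

We apply this coupling independently to each exceedance. By exchangeability and $z^T\mathbf 1=0$, we have $\mathbb Ezz^T=\psi_d\Pi$ for a scalar $\psi_d$. Lemma A.1 gives $\psi_d\to\psi$ and $\operatorname{Var}(z_iz_j)\to\psi^2$ for $i\ne j$. Define
$$
F=\Pi\widehat\Sigma\Pi-\psi_d\Pi=\frac1k\sum_l\big(z_lz_l^T-\mathbb Ezz^T\big).
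$$

**Lemma A.2.** *Whp we can write $\widehat\Sigma=\psi_dI+vv^T+N$, where*
$$
\max_i|v_i-\sqrt\rho|=o_P(1),\qquad \max_{i,j}|N_{ij}-F_{ij}|=o_P(u), \tag{4}
$$
$$
\|N\|=O_P(\sqrt d\,u)=o_P(1),\qquad \max_i|Ne_i|^2=o_P(du^2). \tag{5}
$$

*Proof.* Let $b=k^{-1}\sum_l\bar U_lz_l$ and $\hat\rho=k^{-1}\sum_l\bar U_l^2-\psi_d/d$. Then $\hat\rho\to\rho$ in probability, and
$$
\widehat\Sigma=\psi_dI+\hat\rho\,\mathbf 1\mathbf 1^T+b\mathbf 1^T+\mathbf 1b^T+F .
$$
Take $v=\hat\rho^{1/2}\mathbf 1+\hat\rho^{-1/2}b$ and $N=F-bb^T/\hat\rho$.

The variable $\bar Uz_i$ is centered by exchangeability, is bounded by $\sqrt d$, and has bounded variance. Bernstein's inequality gives $\max_i|b_i|=O_P(u)$. This proves (4), and also $\|bb^T\|=O_P(du^2)=o_P(\sqrt d\,u)$. It remains to prove (5) with $F$ in place of $N$.

The summands of $kF$ have norm at most $d$, and $\|\mathbb E|z|^2zz^T\|\le d\psi_d$. The matrix Bernstein inequality gives $\|F\|=O_P(\sqrt d\,u)$.

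The vector $kFe_i$ is a sum of centered copies of $z_iz$, and $|z_iz|\le d$ and $\mathbb E|z_iz|^2\le Cd$. For $|a|=1$, splitting according to whether $|z_i|\le d^{1/4}$ gives
$$
\mathbb Ez_i^2(a^Tz)^2\le\psi_d\sqrt d+Cd^{1-(p-2)/4}=o(d).
$$
Bousquet's inequality with $t=2\log d$ and a union bound show that whp
$$
\max_i|Fe_i|\le C\sqrt{d/k}+o\big(\sqrt{d\log d/k}\big)+Cd\log d/k=o(\sqrt d\,u). \qquad ∎
$$

### A.2 Pairs with large negative errors

For $x>0$, let $\mathcal G(x)$ be the graph on $\{1,\dots,d\}$ whose edges are the pairs $i\neq j$ with $F_{ij}<-xu$.

**Lemma A.3.** *Fix $x,\varepsilon>0$. The following statements hold whp.*

1. *$\mathcal G(x)$ has at most $d^{2-x^2+\varepsilon}$ edges. It has no edges if $x>\sqrt2$.*
2. *If $x<1$, every set of at least $\varepsilon d$ vertices contains an edge of $\mathcal G(x)$.*
3. *If $1<x<\sqrt2$, then $\mathcal G(x)$ contains at least $d^{2-x^2-\varepsilon}$ disjoint edges.*

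*Proof.* For $i\ne j$ we have $\mathbb Ez_iz_j-z_iz_j\le\sqrt d$. Since $\sqrt d\,u\to0$, Bernstein's inequality gives
$$
\mathbb P[F_{ij}<-xu]\le\exp\left\{-\frac{kx^2u^2}{2\psi^2+o(1)}\right\}=d^{-x^2+o(1)} .
$$
Statement 1 follows from Markov's inequality.

For the other statements, let $F^\circ_{ij}=k^{-1}\sum_l\xi_{li}\xi_{lj}$, and define $\mathcal G^\circ(y)$ from $F^\circ$ in the same way.

*Step 1: comparison of the graphs.* Fix $a\in(1/p,1/2)$ and let $\kappa=(ap-1)/2>0$. We claim that, for fixed $y>x$, whp
$$
\text{at most } d^{2-y^2-\kappa}\text{ edges of }\mathcal G^\circ(y)\text{ are missing from }\mathcal G(x). \tag{6}
$$

Fix $i\ne j$ and put $D_l=z_{li}z_{lj}-\xi_{li}\xi_{lj}$, so that $F_{ij}-F^\circ_{ij}=k^{-1}\sum_l(D_l-\mathbb ED_l)$. Let $D_l'=D_l\mathbb 1\{|D_l|\le k^a\}$. By Lemma A.1,
$$
\operatorname{Var}D_l'=o(1),\qquad |\mathbb ED_l-\mathbb ED_l'|\le Ck^{a-ap}=o(u).
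$$
Also $k^au\to0$. By Bernstein's inequality, the event $k^{-1}\sum_l(D_l'-\mathbb ED_l')>(y-x)u/2$ has probability smaller than every fixed power of $1/d$. Outside this event, $\{i,j\}$ can be a missing edge only if $F^\circ_{ij}<-yu$ and $|D_l|>k^a$ for some $l$.

For each $l$, the event $|D_l|>k^a$ has probability at most $Ck^{-ap}$. It is independent of $F_{ij}^\circ$ with its $l$-th term removed. That term has size at most $\log^2d/k=o(u)$, and the remaining sum is below $-\{y-o(1)\}u$ with probability at most $d^{-y^2+o(1)}$, again by Bernstein's inequality.

Hence $\{i,j\}$ is a missing edge with probability at most $d^{-y^2-2\kappa+o(1)}$, where we used $k\ge d$. Markov's inequality proves (6).

*Step 2: minima of nearly uncorrelated sums.* Let $Z$ be a sum of $k$ independent centered vectors in $\mathbb R^r$ with coordinates bounded by $\log^2d$. Suppose that $\operatorname{Cov}(Z/\sqrt k)=\psi^2I+o(1)$, uniformly in the entries, and that $\log r/\log d\to y_1^2$ with $y_1>y>0$. Then
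$$
\mathbb P[\min\nolimits_iZ_i/k\ge-yu]\to0,
$$
uniformly over all such $Z$ with a given $o(1)$ bound.

To see this, replace $Z/\sqrt k$ by its Gaussian counterpart, at a cost of $o(1)$. After standardization, the correlations are at most some $\epsilon_d\to0$. By the inequality of Slepian (1962), the maximum of the negated coordinates stochastically dominates
$$
\sqrt{\epsilon_d}\,g_0+\sqrt{1-\epsilon_d}\,\max_{1\le i\le r}g_i=\{y_1+o_P(1)\}\sqrt{2\log d},
$$
where the $g_i$ are iid standard normal. The assertion follows because $\sqrt k\,u=\psi\sqrt{2\log d}$.

*Step 3: Statement 2.* Choose $y\in(x,1)$ with $y^2+\kappa>1$. By (6), only $o(d)$ vertices belong to a missing edge. It is therefore enough to show that whp any two disjoint sets $I,J$ of size $r=\lfloor\varepsilon d/3\rfloor$ are joined by an edge of $\mathcal G^\circ(y)$.

Call $I$ *regular* if $|k^{-1}\sum_l\xi_{li}\xi_{li'}-\mathbb E\xi_i\xi_{i'}|\le k^{-1/3}$ for all $i,i'\in I$. By Hoeffding's inequality and a union bound over pairs, whp every set is regular.

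Fix $I$ and $J$, and condition on values of $(\xi_{li})_{l\le k,\,i\in I}$ for which $I$ is regular. The vectors $(kF^\circ_{ij})_{i\in I}$, for $j\in J$, are then independent, and each satisfies Step 2 with $y_1=1$. Thus the probability that $I$ is regular and has no edge to $J$ is at most $\{o(1)\}^r$. There are at most $4^d$ choices of $(I,J)$, and $4^d\{o(1)\}^r\to0$.

*Step 4: Statement 3.* Choose $x<y<y_1<\sqrt2$ with $y_1^2<\min(x^2+\varepsilon,\ y^2+\kappa)$. Divide the pairs of vertices into groups of size $\lceil d^{y_1^2}\rceil$, discarding a remainder.

The products $\xi_i\xi_j$ for distinct pairs are uncorrelated. By Step 2, each group contains an edge of $\mathcal G^\circ(y)$ with probability $1-o(1)$. Applying Markov's inequality to the number of groups without an edge, we find that whp $\mathcal G^\circ(y)$ has at least $d^{2-y_1^2}/4$ edges. By (6), at least half of them belong to $\mathcal G(x)$.

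Fix an integer $m$ with $m(y^2-1)>1$. If $i$ has distinct neighbors $j_1,\dots,j_m$ in $\mathcal G^\circ(y)$, then $\sum_sF^\circ_{ij_s}<-myu$. The variable $\xi_i\sum_s\xi_{j_s}$ has variance $m\psi^2+o(1)$, so Bernstein's inequality bounds this probability by $d^{-my^2+o(1)}$. A union bound over at most $d^{m+1}$ choices shows that whp all degrees are below $m$. Greedy selection then gives at least $d^{2-y_1^2}/(16m)\ge d^{2-x^2-\varepsilon}$ disjoint edges of $\mathcal G(x)$. ∎

### A.3 A uniform expansion of the Schur complements

For $\Delta\in[0,\infty)^d$, let $M=\widehat\Sigma+\operatorname{Diag}(\Delta)$, $\lambda_j=\psi_d+\Delta_j$ and $\Lambda=\operatorname{Diag}(\lambda_1,\dots,\lambda_d)$. For an index set $S$, define
$$
h=\sum_{m\in S}\frac1{\lambda_m},\qquad \gamma=\frac1{1/\rho+h},\qquad q_i=\sum_{m\in S}\frac{N_{im}^2}{\lambda_m}.
$$

**Lemma A.4.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that whp, simultaneously for all $\Delta$, all $S$ and all distinct $i,j\notin S$, the matrix $M$ is positive definite and*
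$$
|(M/S)_{ij}-N_{ij}-\gamma|\le\varepsilon\gamma+C_\varepsilon(q_i+q_j).
$$

*Proof.* Write $M=K+vv^T$ with $K=\Lambda+N$. Since $\lambda_j\ge\psi_d$, the matrix $K$ lies between $(1\pm\|N\|/\psi_d)\Lambda$ in the positive semi-definite order. By (5), whp $K$ and $M$ are positive definite for all $\Delta$.

Let $H=v_S^TK_{SS}^{-1}v_S$ and $g_i=N_{iS}K_{SS}^{-1}v_S$. The Sherman–Morrison formula gives
$$
(M/S)_{ij}=N_{ij}-N_{iS}K_{SS}^{-1}N_{Sj}+\frac{(v_i-g_i)(v_j-g_j)}{1+H}.
$$
By (4) and (5), $H=\{1+o_P(1)\}\rho h$, and so $v_i/\sqrt{1+H}=\{1+o_P(1)\}\sqrt\gamma$. These errors are controlled by $\|N\|$ and $\max_i|v_i-\sqrt\rho|$ alone, so they are uniform.

Whp we also have $N_{iS}K_{SS}^{-1}N_{Si}\le2q_i$. By the Cauchy–Schwarz inequality,
$$
|N_{iS}K_{SS}^{-1}N_{Sj}|\le q_i+q_j,\qquad |g_i|/\sqrt{1+H}\le\sqrt{2q_i}.
$$
Expand the product and apply $2\sqrt{\gamma q_i}\le\varepsilon'\gamma+q_i/\varepsilon'$ with $\varepsilon'$ small. ∎

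Suppose now that all $\lambda_j$ equal a common value $\lambda\ge du/2$. Then $q_i\le|Ne_i|^2/\lambda=o_P(u)$ by (5), while $\gamma\ge u/3$ for large $d$. Together with (4), this gives, uniformly in $\lambda$, $S$ and distinct $i,j\notin S$,
$$
(M/S)_{ij}=F_{ij}+\{1+o_P(1)\}\gamma_{|S|},\qquad \gamma_t=(1/\rho+t/\lambda)^{-1}. \tag{7}
$$

### A.4 Proof of Theorem 3.1

*Statement 1.* Let $\varepsilon=\eta/5$ and $t_*=\lfloor(1-\varepsilon)d\rfloor$. We claim that whp every triangular fit satisfies
$$
\sum_{t\le t_*}\frac1{\lambda_{i_t}}\le\frac{1+\varepsilon}{u}. \tag{8}
$$

Suppose that a fit violates (8). Let $S=S_t$ be the shortest initial segment of its path with $h>(1+\varepsilon)/u$. Then $t\le t_*$, and for large $d$,
$$
h\le\frac{1+\varepsilon}u+\frac1{\psi_d}\le\frac2u,\qquad \gamma\le\frac u{1+\varepsilon}.
$$
By (5), $\sum_iq_i\le(2/u)\max_m|Ne_m|^2=o_P(du)$, and this bound does not depend on the fit. At least $\varepsilon d$ indices lie outside $S$. Hence at least $\varepsilon d/2$ of them satisfy
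$$
q_i\le\frac{4\max_m|Ne_m|^2}{\varepsilon du}=o_P(u).
$$

Fix $x$ with $1/(1+\varepsilon)<x<1$. Statement 2 of Lemma A.3 holds for all vertex sets at once, so two of these indices have $F_{ij}<-xu$. By (4) and Lemma A.4 with a small enough parameter $\varepsilon'$,
$$
(M/S)_{ij}\le\Big(-x+\frac{1+\varepsilon'}{1+\varepsilon}+o_P(1)\Big)u<0 .
$$
This contradicts (C) and proves (8).

By (8) and the Cauchy–Schwarz inequality, for large $d$,
$$
\psi_d+\frac1d\sum_j\Delta_j=\frac1d\sum_j\lambda_j\ge\frac{t_*^2\,u}{(1+\varepsilon)d}\ge(1-4\varepsilon)\psi\beta .
$$
If $\beta\ge1$, then $\psi_d\le\psi+\varepsilon\psi\beta$ for large $d$, and Statement 1 follows. If $\beta<1$, the statement is trivial.

*Statement 2.* Here $\lambda=\psi_d+\delta\ge\{1+\eta-o(1)\}du$, so (7) applies. We have
$$
\gamma_t\ge\{2-o(1)\}u\quad(t\le d/2),\qquad \gamma_t\ge\{1+\eta-o(1)\}u\quad(t\le d).
$$
By Lemma A.3, whp $\mathcal G(3/2)$ has no edges and $\mathcal G(1+\eta/2)$ has $o(d)$ edges. For $i\ne j$ we have $(\Pi\widehat\Sigma\Pi)_{ij}=F_{ij}-\psi_d/d$. The sorted path therefore starts with the $o(d)$ non-isolated vertices of $\mathcal G(1+\eta/2)$.

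It follows that distinct $i,j\notin S_t$ satisfy $F_{ij}\ge-3u/2$ if $t\le d/2$, and $F_{ij}\ge-(1+\eta/2)u$ if $t>d/2$. In both cases (7) is positive, and (C) applies.

Finally, (3) follows from the two statements by letting $\eta\downarrow0$, since $\operatorname{tr}\widehat\Sigma=d$ and $\max_j|\widehat\sigma_{jj}-1|=o_P(1)$. ∎

### A.5 Proof of Theorem 3.3

Statements 1 and 2 follow from Theorem 3.1, because $\beta^2\to2/c$.

Now let $c\ge2$ and $x_0=\sqrt{c/2}$. Take $\Delta=0$, so that (7) holds with $\lambda=\psi_d$. If $t/d\to\tau\in(0,1]$, then $\gamma_t/u\to x_0/\tau$.

If $c>4$, choose $\sqrt2<x<x_0$. Whp $\mathcal G(x)$ has no edges, so (7) is positive for every $S$. This proves Statement 4.

For the lower bound in Statement 3, fix $1<x<x_0$ and a small $\varepsilon>0$. Let $B$ be the set of non-isolated vertices of $\mathcal G(x)$. Whp $|B|\le2d^{2-x^2+\varepsilon}=o(d)$. As in the preceding proof, every path that places $B$ in its first $\lfloor d/2\rfloor$ positions is exact. Hence whp
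$$
f_d\ge3^{-|B|}\ge\exp(-3d^{2-x^2+\varepsilon}).
$$

For the upper bound, fix $x_0<x<\sqrt2$ and a small $\varepsilon>0$ with $x_0/(1-\varepsilon)<x$. By (7) and (C), whp no exact path places both ends of an edge of $\mathcal G(x)$ after position $\lfloor(1-\varepsilon)d\rfloor$.

By Lemma A.3, whp there are $m=\lceil d^{2-x^2-\varepsilon}\rceil=o(d)$ disjoint edges in $\mathcal G(x)$. Reveal their positions in a uniformly random path, one edge at a time. Each edge lands entirely in the final block with conditional probability at least $\varepsilon^2/2$. Hence whp
$$
f_d\le\exp(-\varepsilon^2d^{2-x^2-\varepsilon}/2).
$$
Letting $x\to x_0$ and $\varepsilon\to0$ in both bounds proves Statement 3.

The upper bound also applies when $c=2$, so $f_d\to0$ in probability for every $c<4$. By exchangeability, each fixed path is exact with probability $\mathbb Ef_d$. This gives the last assertion. ∎

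### A.6 Proof of Proposition 3.4

Let $a=\sqrt{\psi_d}$, $a'=(\psi_d+|v|^2)^{1/2}$, $P=vv^T/|v|^2$ and $Q=I-P$. The square root of $\psi_dI+vv^T$ is $B=aQ+a'P$. By (4), uniformly in $i\ne j$,
$$
B_{ij}=\{1+o_P(1)\}\sqrt{\rho/d},\qquad |Pe_i|=O_P(d^{-1/2}).
$$

If $B_1$ is positive semi-definite, the unique solution of $B_1D+DB=E$ is $D=\int_0^\infty e^{-tB_1}Ee^{-tB}\,dt$. It satisfies $\|D\|\le\|E\|/a$.

Put $D=\widehat\Sigma^{1/2}-B$. Then $\widehat\Sigma^{1/2}D+DB=N$, so $\|D\|\le\|N\|/a$. We also have $BD+DB=N-D^2$. If $L$ solves $BL+LB=N$, it follows that
$$
\|D-L\|\le\|N\|^2/a^3=O_P(d\log d/k)=o_P(d^{-1/2}).
$$
Explicitly,
$$
L=\frac{QNQ}{2a}+\frac{PNQ+QNP}{a+a'}+\frac{PNP}{2a'}.
$$
All entries of $PN$, $NP$ and $PNP$ are bounded in absolute value by $\|N\|\max_i|Pe_i|=o_P(d^{-1/2})$. Therefore, uniformly in $i\neq j$,
$$
(\widehat\Sigma^{1/2})_{ij}=\sqrt{\rho/d}+N_{ij}/(2a)+o_P(d^{-1/2}).
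$$
By (4) and Lemma A.3, whp $N_{ij}\ge-2u$ for all $i\ne j$. Since $u=o(d^{-1/2})$, all off-diagonal entries are positive whp. The diagonal entries are positive because $\widehat\Sigma$ is whp positive definite. ∎

### A.7 Proof of Corollary 3.5

Let $M=AA^T$. The proof of Lemma A.4 shows that $w^TMw\ge\{1-o_P(1)\}w^T\Lambda w$, uniformly in $w$ and in the fit. The Cholesky pivots therefore satisfy
$$
a_{i_t,t}^2=\min\{w^TMw:\ w_{i_t}=1,\ w_j=0\text{ for }j\notin S_t\}\ge\{1-o_P(1)\}\lambda_{i_t}.
$$
It follows that
$$
x^\alpha\nu_A\{\max\nolimits_jy_j>x\}=\sum_t\max_ja_{jt}^2\ge\{1-o_P(1)\}\sum_j\lambda_j .
$$
Theorem 3.1 and $\lambda_j\ge\psi_d$ give the first assertion.

For $\alpha=1$, we have $\nu_A\{d^{-1}\sum_jy_j>x\}=\operatorname{tr}(AA^T)/(dx)$, while the true value is $1/x$. The second assertion is then (3). ∎
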